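# A TIGHT WORST-CASE LOWER BOUND FOR STRONG LOTTERY TICKETS IN CONVOLUTIONAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Da Cunha, Natale and Viennot proved that a convolutional neural network (CNN) with $k$ parameters and kernels of $\ell_1$ norm at most 1 can be approximated on inputs in $[0,1]$, to any fixed accuracy, by pruning a random CNN with $O(k\log k)$ parameters. Counting masks leaves open whether $O(k)$ would do. We show that the logarithm is necessary in the worst case, at every depth, for random CNNs built from ordinary (ungrouped) convolutions. The obstruction lies in the first layer. With i.i.d. uniform or Gaussian weights, it needs $\Omega(\min\{m,\,c\log\frac{m}{c\varepsilon}\})$ filters before its pruned output at a pixel can determine, within $\varepsilon\le 1/4$, the output of $c\le m$ worst-case filters of size $m$ and norm at most 1. For a single target filter and fixed accuracy, we also show that the best hand-designed weights need $\Theta(\log m/\log\log m)$ filters, against $\Theta(\log m)$ for uniform random weights.

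## 1 INTRODUCTION

The *strong lottery ticket hypothesis* (SLTH) says that training can be replaced by pruning: a large enough random network has a subnetwork close to any given smaller one (Ramanujan et al., 2020; Malach et al., 2020). Its main quantitative question is how large the random network must be.

For CNNs, da Cunha et al. (2022) gave the following answer. Take targets with $\ell$ layers, $k$ parameters, kernels of $\ell_1$ norm at most 1 and inputs in $[0,1]$. Under a mild condition on the numbers of channels, a random CNN with
$$O\Big(k\log\frac{k\ell}{\min\{\varepsilon,\delta\}}\Big)\tag{1}$$
parameters contains an $\varepsilon$-approximation of every target with probability $1-\delta$. Their construction is unusually narrow. A filter with $m$ entries is obtained from only $O(\log\frac m\varepsilon)$ random filters, each of which reads the whole input patch.

The factor $\log\frac1\varepsilon$ is unavoidable, because there must be enough masks to cover all targets (Pensia et al., 2020). Counting does not explain the factor $\log m$. The filters of norm at most 1 have an $\varepsilon$-net of size $(3/\varepsilon)^m$, so at fixed accuracy a constant number of random filters already offers enough masks. In the proof of (1), the factor arises from approximating every entry within $\varepsilon/m$ and taking a union bound, which makes it look removable.

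**Our contributions.** We prove that it cannot be removed. The weights of a normalized filter can spread their mass evenly over about $\log m$ orders of magnitude. Such a filter is cheap to describe, since few of its entries are large. However, each order of magnitude has to be paid for with its own random filters.

> **Informal version of Theorem 1 and Corollary 2.** Let $\varepsilon,\delta\le1/4$. To approximate every set of $c\le m$ filters of size $m$ and $\ell_1$ norm at most 1, a pruned uniform or Gaussian first layer needs $\Omega(\min\{m,\,c\log\frac m{c\varepsilon}\})$ filters, even if it is followed by an arbitrary trained pixelwise map. Moreover, for all $k\ge2\ell$ there is a target architecture for which (1) is optimal among bias-free ReLU CNNs of any depth with uniform weights and ungrouped convolutions.

This determines the order of the optimal width in the single-kernel lemma of da Cunha et al. (2022), and in their single-layer lemma when the layer has at most $m^{1-\gamma}$ outputs for a fixed $\gamma>0$ (Corollary 1). The main tool is a converse to the random subset sum (RSS) theorem: random subset sums of $n$ vectors in $\mathbb R^c$ can be dense at only $O(n/c)$ scales, whatever the vectors are (Lemma 2).

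We also ask how much a better initialization could save. For a single filter we find the optimal order of the width over all choices of weights, for every $m$ and $\varepsilon\le1/4$ (Theorem 2). At fixed accuracy the saving is a factor $\Theta(\log\log m)$.

**Roadmap.** Section 2 states the results with the idea of each proof. Section 3 proves the main lower bound. Appendices A and B prove the corollaries and Theorem 2.

### 1.1 Related Work

Logarithmic over-parameterization was first obtained for dense networks, by Orseau et al. (2020) with a tailored weight distribution and by Pensia et al. (2020) through the RSS theorem of Lueker (1998). The convolutional result was extended to signed inputs and residual blocks by Burkholz (2022), and to equivariant networks by Ferbach et al. (2023). Kumar & Natale (2026) treat quantized and continuous weights together. All these approximation bounds have the size of the target inside the logarithm.

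The lower bounds we know for unstructured pruning of such networks count masks. Pensia et al. (2020) obtain $\Omega(k\log\frac1\varepsilon)$ parameters, and Natale et al. (2024) adapt the argument to sparse tickets. At fixed accuracy the former bound is linear in $k$. Ferré et al. (2026) prove stronger bounds when only whole neurons may be removed. We allow arbitrary masks.

Several ingredients of our proofs have precedents.

- Using the null space of a narrow first layer is standard; see Safran et al. (2024).
- Lemma 1 combines maximum-volume column selection (de Hoog & Mattheij, 2007; Avron & Boutsidis, 2013) with sample compression (Littlestone & Warmuth, 1986).
- Lemma 2 uses an encoding in the style of Kleitman & Winston (1982) and a reweighting in the style of Lewis (1978). Its counting step is analogous to the reverse Minkowski theorem of Regev & Stephens-Davidowitz (2017).
- A lemma of Goemans (see Radzik, 1998) says that a geometrically decreasing sequence of subset sums of $n$ reals has length $O(n\log n)$. Goldmann showed that this is tight (see Goemans et al., 2017), using the Fourier construction of Håstad (1994). Theorem 2 develops these ideas for sums that must be $\varepsilon$-dense at every scale.

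## 2 THEORETICAL RESULTS

We write $[n]=\{1,\dots,n\}$, and use $*$ for convolution, $\odot$ for the entrywise product and $\sigma$ for the ReLU. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. Logarithms are natural. Further conventions are in Section 3.1.

Da Cunha et al. (2022) approximate $\mathbf K*\mathbf X$, for $\mathbf K\in\mathbb R^{d\times d\times c_0\times c_1}$ and $\mathbf X\in[0,1]^{D\times D\times c_0}$, by
$$g_{\mathbf T,\mathbf S}(\mathbf X)=(\mathbf V\odot\mathbf T)*\sigma\big((\mathbf U\odot\mathbf S)*\mathbf X\big),\tag{2}$$
where $\mathbf U\in\mathbb R^{d\times d\times c_0\times n}$, $\mathbf V\in\mathbb R^{1\times1\times n\times c_1}$, and $\mathbf S,\mathbf T$ are binary masks. Errors are measured in $\|\cdot\|_{\max}$, uniformly over $\mathbf X$.

We assume $D\ge d$, put $m=d^2c_0$, and flatten each filter into a row. A target with $c$ filters becomes a matrix $K\in\mathbb R^{c\times m}$ with columns $\boldsymbol k_i$, and $\mathbf U$ becomes $U\in\mathbb R^{n\times m}$ with columns $\boldsymbol u_i$. Both act on patches $\boldsymbol x\in[0,1]^m$. Our hard targets lie in the set $\mathcal K$ of non-negative $c\times m$ matrices with row sums at most 1.

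**Definition 1** (Support). *The matrix $U$ $\varepsilon$-supports $K$ if there are a mask $S\in\{0,1\}^{n\times m}$ and a function $\psi\colon\mathbb R^n\to\mathbb R^c$ such that*
$$\|K\boldsymbol x-\psi((U\odot S)\boldsymbol x)\|_{\max}\le\varepsilon\qquad\text{for all }\boldsymbol x\in[0,1]^m.$$

If (2) approximates $\mathbf K$ within $\varepsilon$, then $U$ $\varepsilon$-supports $K$. We first replace the arbitrary decoder $\psi$ by one of few linear maps. For $A\in\mathbb R^{c\times n}$, let
$$\operatorname{err}_A(\boldsymbol u,\boldsymbol y)=\min_{\boldsymbol s\in\{0,1\}^n}\|A(\boldsymbol u\odot\boldsymbol s)-\boldsymbol y\|_1 .$$
A *label* consists of a set $I\subseteq[m]$ of size $2n$, a mask $S_I\in\{0,1\}^{n\times I}$, and a matrix $R\in(\frac\varepsilon m\mathbb Z)^{c\times I}$ whose rows have $\ell_1$ norm at most 2. Its *decoder* is $A=R\,(U_I\odot S_I)^\dagger$, where $\dagger$ denotes the pseudoinverse. The decoder depends on $U$ only through the columns in $I$.

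**Lemma 1** (Few decoders). *Let $0<\varepsilon\le1/4$ and $2n\le m$. There are at most $\exp(2n^2+4cn\log\frac{9m}{n\varepsilon})$ labels. If $U$ $\varepsilon$-supports $K\in\mathcal K$, then the decoder $A$ of some label satisfies*
$$\sum_{i=1}^m\operatorname{err}_A(\boldsymbol u_i,\boldsymbol k_i)\le3c\varepsilon.\tag{3}$$

*Proof idea.* No decoder sees the null space of $U\odot S$, so by duality the rows of $K$ are close to its row space. A linear approximation of $K$ is stably determined by $2n$ well-chosen columns, which we round. □

Call a distribution *admissible* if it has a density at most three times the standard normal density. Both $\mathrm{Unif}([-1,1])$ and $\mathcal N(0,1)$ are admissible. Set $\varepsilon_0=e^{-112}$.

**Lemma 2** (Few scales). *Let $A\in\mathbb R^{c\times n}$, $0<\varepsilon\le\varepsilon_0$ and $\tau_j=\tau_0\varepsilon^{-j}$ with $\tau_0>0$. Let $\boldsymbol u\in\mathbb R^n$ have i.i.d. admissible entries, and let $\boldsymbol\xi$ be independent and uniform on $[0,1]^c$. Then at most $\frac{800\,n}{c\log(1/\varepsilon)}$ integers $j$ satisfy*
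$$\mathbb P\big(\operatorname{err}_A(\boldsymbol u,\tau_j\boldsymbol\xi)\le24c\varepsilon\tau_j\big)>\varepsilon^{c/4}.\tag{4}$$

*Proof idea.* At each scale we choose an ellipsoid that trades its volume against the lengths of the columns of $A$ in its norm. The optimal cost is monotone in the scale and lies in $[0,400n]$. Optimality forces the columns outside the ellipsoid to be so spread out that a union bound over their subsets costs only $e^{O(c)}$. As a result, (4) can hold only where the cost drops by $\Omega(c\log\frac1\varepsilon)$. □

The two lemmas give the main result.

**Theorem 1** (First layer). *There is an absolute constant $\alpha>0$ with the following property. Let $1\le c\le m$ and $0<\varepsilon\le1/4$, and let $U\in\mathbb R^{n\times m}$ have i.i.d. admissible entries. If*
$$1\le n\le\alpha\min\Big\{m,\ c\log\frac m{c\varepsilon}\Big\},$$
*then there is a fixed $K\in\mathcal K$ that $U$ $\varepsilon$-supports with probability at most $e^{-\alpha\sqrt m}$.*

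*Proof idea.* We split the columns of $K$ into blocks of geometrically decreasing size and comparable total mass. An approximation must succeed on most blocks. By Lemma 2, a fixed decoder is exponentially unlikely to do so, and Lemma 1 permits a union bound over decoders. □

We next apply the theorem to a layer and to a whole network.

**Corollary 1** (Convolutional layer). *Let $c_1\le m$ and $0<\varepsilon\le1/4$, and let $\mathbf U,\mathbf V$ have i.i.d. $\mathrm{Unif}([-1,1])$ entries. Given a class of kernels, let $n^*$ be the least $n$ for which, with probability at least $1/2$, every kernel of the class is approximated within $\varepsilon$ by some network (2).*

*(a) For kernels whose filters each have $\ell_1$ norm at most 1,*
$$n^*=\Omega\Big(c_1\log\frac m{c_1\varepsilon}\Big)\qquad\text{and}\qquad n^*=O\Big(c_1\log\frac m\varepsilon\Big).$$

*(b) For kernels with $\|\mathbf K\|_1\le1$, put $r=\min\{c_1,1/\varepsilon\}$. If $r\le m^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, then $n^*=\Theta(r\log\frac m\varepsilon)$, with constants depending only on $\gamma$.*

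**Corollary 2** (Convolutional network). *For all $\ell\ge1$ and $k\ge2\ell$ there is a target architecture with $\ell$ layers and $k$ parameters such that the following holds for $\varepsilon,\delta\in(0,1/4]$. Let $g$ be a bias-free ReLU CNN with i.i.d. $\mathrm{Unif}([-1,1])$ weights and convolutions as in Section 3.1, of any depth, widths and kernel sizes. Suppose that, with probability at least $1-\delta$, every target whose kernels have $\ell_1$ norm at most 1 is approximated within $\varepsilon$ by a pruning of $g$. Then $g$ has $\Omega\big(k\log\frac{k\ell}{\min\{\varepsilon,\delta\}}\big)$ parameters.*

Finally, we let the weights be chosen freely before the target is revealed.

**Theorem 2** (Arbitrary weights). *Let $c_1=1$, $0<\varepsilon\le1/4$ and $\Lambda=\log(m/\varepsilon)/\log(1/\varepsilon)$. Consider the least $n$ for which there are fixed $\mathbf U,\mathbf V$ such that every $\mathbf K$ with $\|\mathbf K\|_1\le1$ is approximated within $\varepsilon$ by $\mathbf V*\sigma((\mathbf U\odot\mathbf S)*\mathbf X)$ for some mask $\mathbf S$. This number is*
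$$\Theta\Big(\frac{\log(m/\varepsilon)}{\log(1+\Lambda)}\Big).$$
*When $\Lambda$ exceeds an absolute constant, the lower bound holds for every $U$ that $\varepsilon$-supports all $K\in\mathcal K$.*

*Proof idea.* For the lower bound, an additive counting argument replaces Lemma 2 at the cost of a logarithm. For the upper bound, $\mathbf U$ is all ones and $\mathbf V$ lists the values of functions on a Boolean cube whose Fourier coefficients decay geometrically. □

### 2.1 Discussion on Theorem 1

**Size analysis.** For one filter of size $m$ and fixed $\varepsilon\le1/4$, the number of hidden channels behaves as follows.

| Requirement | Hidden channels |
|---|---|
| As many masks as points in an $\varepsilon$-net | $\Theta(1)$ |
| Approximation with the best fixed weights | $\Theta(\log m/\log\log m)$ |
| Approximation with uniform random weights | $\Theta(\log m)$ |

Uniform random weights are optimal up to a constant factor exactly when $\Lambda$ is bounded, that is, when $\varepsilon$ is polynomially small in $m$. For a layer with $c_0=c_1$ and filters normalized separately, Corollary 1(a) gives $n^*=\Omega(c_1\log\frac d\varepsilon)$. So the spatial size of the kernel has a cost even when the number of channels does not shrink.

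**Limitations.** Corollary 2 is a worst-case statement. Its target has at least half of its parameters in the first layer, and we do not claim that every layer of every architecture needs the full logarithm. In particular, for $c_0=c_1$ and bounded $d$, we do not know whether the factor $\log c_1$ in the upper bound of Corollary 1(a) is needed. Our parameter count assumes that each first-layer filter reads all input channels, so it does not cover grouped or sparsely wired random networks. The errors are uniform over inputs, and the constants are far from practical.

**Generalizations.** Since $\psi$ is arbitrary, Theorem 1 covers any activation, any biases, any rescaling of the random filters (as in Kaiming initialization), and any number of trained $1\times1$ layers. If later layers also mix pixels, it applies with $c_0$ in place of $m$, as explained in Section 3.1. The hard kernel is fixed before $U$ is drawn, so the bound also holds for the weaker form of the SLTH in which the success event may depend on the target.

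## 3 TECHNICAL ANALYSIS

### 3.1 Notation and Conventions

We use the convolution of da Cunha et al. (2022):
$$(\mathbf K*\mathbf X)_{i,j,t}=\sum_{i',j'\in[d],\ b\in[c_0]}K_{i',j',b,t}\,X_{i-i'+1,\,j-j'+1,\,b}\qquad(i,j\in[D]),$$
where $\mathbf X$ is zero outside its range. The output at pixel $(d,d)$ is $K\boldsymbol x$, and the patch $\boldsymbol x$ ranges over all of $[0,1]^m$.

If $\mathbf X$ is supported on pixel $(D,D)$, then so is $\mathbf K*\mathbf X$, and only the slice $\mathbf K_{1,1,:,:}$ acts. Hence, if any function of the whole tensor $(\mathbf U\odot\mathbf S)*\mathbf X$ approximates $\mathbf K*\mathbf X$ within $\varepsilon$, then the $(1,1)$ slice of $\mathbf U$ $\varepsilon$-supports that of $\mathbf K$.

We write $L=\log(1/\varepsilon)$, $\mathrm{Id}$ for the identity matrix, and $\succeq$ for the positive semidefinite order. For positive definite $M$, let $\|\boldsymbol a\|_M^2=\boldsymbol a^\top M^{-1}\boldsymbol a$. We use three standard facts:

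- $\det(M\pm\boldsymbol a\boldsymbol a^\top)=(1\pm\|\boldsymbol a\|_M^2)\det M$.
- If $M=HH^\top$, then $\|H\boldsymbol v\|_M\le\|\boldsymbol v\|_2$.
- If $G$ is Gaussian with any mean and covariance $\Omega$, then
$$\mathbb E\,e^{-\|G\|_M^2/2}\le\sqrt{\det M/\det(M+\Omega)}.\tag{5}$$

### 3.2 Reduction to Few Linear Decoders (Proof of Lemma 1)

There are at most $(\frac{em}{2n})^{2n}$ choices of $I$ and $2^{2n^2}$ choices of $S_I$. Each row of $R$ has at most
$$2^{2n}\binom{\lfloor2m/\varepsilon\rfloor+2n}{2n}\le\Big(\frac{9m}{n\varepsilon}\Big)^{2n}$$
possible values. Multiplying gives the bound on the number of labels.

Suppose that $U$ $\varepsilon$-supports $K$ through the mask $S$, and let $W=U\odot S$ have columns $\boldsymbol w_i$. If $W\boldsymbol y=0$ and $\|\boldsymbol y\|_{\max}\le1$, the two inputs $(\boldsymbol 1\pm\boldsymbol y)/2$ have the same image under $W$. Therefore $\|K\boldsymbol y\|_{\max}\le2\varepsilon$. By $\ell_1$–$\ell_\infty$ duality, there is a matrix $A_0$ such that
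$$\text{every row of }K-A_0W\text{ has }\ell_1\text{ norm at most }2\varepsilon.\tag{6}$$
This step does not use $2n\le m$.

We claim that there is a set $I$ of size $2n$ such that every column can be written as $\boldsymbol w_i=W_I\boldsymbol\lambda_i$ with $\|\boldsymbol\lambda_i\|_2\le1$. This is trivial if $W=0$. Otherwise, work in a basis of the column space of $W$ and choose $I$ to maximize $\det(W_IW_I^\top)$, which is then positive. The claim is clear for $i\in I$.

For $i\notin I$, put $M=W_IW_I^\top+\boldsymbol w_i\boldsymbol w_i^\top$ and $\theta_l=\|\boldsymbol w_l\|_M^2$ for $l\in I\cup\{i\}$. These $2n+1$ numbers sum to $\operatorname{rank}W\le n$. Deleting column $l$ leaves the determinant $(1-\theta_l)\det M$, so by maximality $\theta_i$ is the smallest of them. Thus $\theta_i<1/2$. The least-norm solution of $W_I\boldsymbol\lambda=\boldsymbol w_i$ has squared norm $\theta_i/(1-\theta_i)\le1$, which proves the claim. In all cases we may take $\boldsymbol\lambda_i=W_I^\dagger\boldsymbol w_i$.

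Round the entries of $A_0W_I$ to adjacent multiples of $\varepsilon/m$, independently and without bias, and call the result $R$. Its rows have norm at most $1+2\varepsilon+2n\varepsilon/m\le2$, so $(I,S_I,R)$ is a label. Its decoder satisfies
$$A\boldsymbol w_i-A_0\boldsymbol w_i=(R-A_0W_I)\boldsymbol\lambda_i.$$
Each coordinate of this vector has mean zero and variance at most $(\varepsilon/m)^2$. Hence some outcome of the rounding has $\|AW-A_0W\|_1\le c\varepsilon$. Together with (6), this gives $\|K-AW\|_1\le3c\varepsilon$, which implies (3). □

### 3.3 Scales of Random Subset Sums (Proof of Lemma 2)

Let $\boldsymbol a_1,\dots,\boldsymbol a_n$ be the columns of $A$, and define
$$\Phi(\tau)=\min_{\Sigma\succeq\tau^2\mathrm{Id}}\Big\{\log\det(\Sigma/\tau^2)+400\sum_{t=1}^n\min\{1,\|\boldsymbol a_t\|_\Sigma\}\Big\}.$$
The objective is continuous with compact sublevel sets, so the minimum is attained. Also $0\le\Phi\le400n$.

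Fix $\tau>0$ and put $\Delta=\Phi(\varepsilon\tau)-\Phi(\tau)$. We will show that $\Delta\ge0$ and
$$\mathbb P\big(\operatorname{err}_A(\boldsymbol u,\tau\boldsymbol\xi)\le24c\varepsilon\tau\big)\le\exp\Big(14c-\frac{cL}2+\frac\Delta4\Big).\tag{7}$$
This implies the lemma. Since $L\ge112$, each $j$ satisfying (4) has $\Phi(\tau_{j-1})-\Phi(\tau_j)>cL-56c\ge cL/2$. These differences are non-negative for all $j$ and sum to at most $400n$.

Rescaling $A$ and $\tau$ together, we assume $\varepsilon\tau=1$. Let $\Sigma\succeq\mathrm{Id}$ attain $\Phi(1)$, and set
$$\boldsymbol b_t=\Sigma^{-1/2}\boldsymbol a_t,\qquad\Gamma=\tau^2\Sigma^{-1}.$$
Call $t$ *short* if $\|\boldsymbol b_t\|_2\le1$, and *long* otherwise.

**Step 1: consequences of optimality.** Obtain $\Sigma'$ from $\Sigma$ by raising every eigenvalue below $\tau^2$ to $\tau^2$. Then $\Sigma'\succeq\Sigma$, and $\Sigma'$ is feasible for $\Phi(\tau)$. Hence
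$$\Delta\ge2cL-\log\frac{\det\Sigma'}{\det\Sigma}.$$
Each eigenvalue grew by a factor at most $\tau^2=e^{2L}$, so $\Delta\ge0$. Since $\Sigma'\preceq\Sigma+\tau^2\mathrm{Id}$, we also get
$$\log\det(\mathrm{Id}+\Gamma)\ge2cL-\Delta.\tag{8}$$

For every $M\succeq\mathrm{Id}$, the matrix $\Sigma^{1/2}M\Sigma^{1/2}$ is feasible for $\Phi(1)$. Comparing it with $\Sigma$ gives
$$\log\det M\ge400\sum_t\big(\min\{1,\|\boldsymbol b_t\|_2\}-\min\{1,\|\boldsymbol b_t\|_M\}\big),$$
where every summand is non-negative. Taking $M=4\,\mathrm{Id}$ yields
$$\sum_{t\text{ short}}\|\boldsymbol b_t\|_2\le c.\tag{9}$$
Replacing $M$ by $4\lambda M$ yields, for all $M\succeq\mathrm{Id}$ and $\lambda\ge1$,
$$\#\{t\text{ long}:\|\boldsymbol b_t\|_M^2\le\lambda\}\le\frac{\log\det M+c\log(4\lambda)}{200},\tag{10}$$
because each index counted on the left contributes at least $1/2$ to the sum.

**Step 2: counting sets of long indices.** For a set $E$ of long indices, let
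$$M_E=\mathrm{Id}+\sum_{t\in E}\boldsymbol b_t\boldsymbol b_t^\top,\qquad F(E)=\log\det M_E.$$
We claim that
$$\sum_E3^{|E|}e^{-F(E)/4}\le e^{4c}.\tag{11}$$
Adding an index $t$ to a set $E'$ increases $F$ by $\log(1+\|\boldsymbol b_t\|_{M_{E'}}^2)$. We call this the *gain* of $t$ over $E'$.

Fix an integer $f\ge1$, and let $\mathcal E_f$ be the family of sets with $f-1\le F(E)<f$. To each $E\in\mathcal E_f$ we attach a chain
$$\emptyset=E_f\subseteq E_{f-1}\subseteq\dots\subseteq E_0=E.$$
To obtain $E_h$ from $E_{h+1}$, repeatedly add the least remaining index of $E$ whose gain over the current set is at least $h$, until there is none. Then
$$F(E)\ge\sum_hh\,|E_h\setminus E_{h+1}|.$$

Every index of $E\setminus E_{h+1}$ has gain less than $h+1$ over $E_{h+1}$. For $h+1=f$ this follows from $F(E)<f$, and otherwise it is the stopping rule. So $E_h\setminus E_{h+1}$ is a subset of
$$\{t\text{ long}:\|\boldsymbol b_t\|^2_{M_{E_{h+1}}}\le e^{h+1}\}.$$
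This set depends only on $h$ and $E_{h+1}$. By (10), it has at most $N_h=(f+c(h+3))/200$ elements. Summing over the increments of the chain, from the last to the first, we find
$$\sum_{E\in\mathcal E_f}e^{-F(E)/8}\le\prod_{h=0}^{f-1}(1+e^{-h/8})^{N_h}\le\exp\Big(\frac{9f+90c}{200}\Big).$$
Here we used $\sum_{h\ge0}e^{-h/8}<9$ and $\sum_{h\ge0}(h+3)e^{-h/8}<90$.

Each $t\in E$ has $\|\boldsymbol b_t\|_{M_E}\le1$, so (10) also gives $|E|\le(f+2c)/200$. The left side of (11) is therefore at most
$$\sum_{f\ge1}\exp\Big(-\frac{f-1}8+\frac{11f+94c}{200}\Big)\le17e^{c/2}\le e^{4c}.$$

**Step 3: absorbing the short indices.** Define
$$Q=\mathrm{Id}+\sum_{t\text{ short},\ \boldsymbol b_t\ne0}\frac{\boldsymbol b_t\boldsymbol b_t^\top}{\|\boldsymbol b_t\|_2},\qquad Z=\sum_{t\text{ short}}\|\boldsymbol b_t\|_2\,u_t^2.$$
By (9), $\operatorname{tr}Q\le2c$, so $\det Q\le2^c$. Admissibility gives $\mathbb Ee^{u_t^2/4}\le3\sqrt2$. Jensen's inequality and (9) then give $\mathbb Ee^{Z/4}\le(3\sqrt2)^c$.

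Suppose that the event in (7) occurs. Then $\boldsymbol y=A(\boldsymbol u\odot\boldsymbol s)-\tau\boldsymbol\xi$ has $\|\boldsymbol y\|_1\le24c$ for some $\boldsymbol s$. Round $\boldsymbol y$ towards zero to obtain $\boldsymbol z\in\mathbb Z^c$ with $\|\boldsymbol z\|_1\le24c$ and $\|\boldsymbol y-\boldsymbol z\|_2^2\le c$. There are at most $2^c\binom{25c}c\le e^{5c}$ possible vectors $\boldsymbol z$.

Let $E$ be the set of long indices selected by $\boldsymbol s$, and put
$$Y_{E,\boldsymbol z}=\sum_{t\in E}u_t\boldsymbol b_t-\Sigma^{-1/2}(\tau\boldsymbol\xi+\boldsymbol z).$$
By the definition of $\boldsymbol y$,
$$Y_{E,\boldsymbol z}=\Sigma^{-1/2}(\boldsymbol y-\boldsymbol z)-\sum_{t\text{ short}}s_tu_t\boldsymbol b_t.$$
Write $Q=HH^\top$, where the columns of $H$ are those of $\mathrm{Id}$ and the vectors $\boldsymbol b_t/\|\boldsymbol b_t\|_2^{1/2}$ for the short $t$ with $\boldsymbol b_t\neq0$. Since $\Sigma\succeq\mathrm{Id}$, the last display expresses $Y_{E,\boldsymbol z}$ as $H\boldsymbol v$ with $\|\boldsymbol v\|_2^2\le c+Z$. Thus
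$$\|Y_{E,\boldsymbol z}\|_Q^2\le c+Z.\tag{12}$$
This condition does not depend on which short indices were selected.

**Step 4: the union bound.** Fix $E$ and $\boldsymbol z$. The variables $Y_{E,\boldsymbol z}$ and $Z$ are independent, so (12) has probability at most
$$e^{c/4}\;\mathbb Ee^{Z/4}\;\mathbb Ee^{-\|Y_{E,\boldsymbol z}\|_Q^2/4}.$$
The density of $\mathrm{Unif}([0,1])$ is at most five times the standard normal density. In the last expectation we may therefore replace $(u_t)_{t\in E}$ and $\boldsymbol\xi$ by standard Gaussians, at the cost of a factor $3^{|E|}5^c$. The covariance of $Y_{E,\boldsymbol z}$ then becomes $\Gamma+M_E-\mathrm{Id}$. Applying (5) with $M=2Q\succeq\mathrm{Id}$ gives
$$\mathbb Ee^{-\|Y_{E,\boldsymbol z}\|_Q^2/4}\le3^{|E|}10^c\det(M_E+\Gamma)^{-1/2}\le3^{|E|}10^c\,e^{-F(E)/4}\,e^{-(2cL-\Delta)/4}.$$
For the second inequality, $\det(M_E+\Gamma)$ is at least each of $\det M_E$ and $\det(\mathrm{Id}+\Gamma)$. It is thus at least their geometric mean, and we use (8).

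Finally, sum over $\boldsymbol z$ and $E$ using (11). Since $5+4+\frac14+\log(3\sqrt2)+\log10<14$, we obtain (7). □

### 3.4 A Kernel with Many Scales (Proof of Theorem 1)

We first treat $\varepsilon\le\varepsilon_0$, where we prove the probability bound $e^{-\sqrt m/4}$. Since $m\ge1/\alpha$, we may take $m$ to be large.

**The hard kernel.** Put $\rho=m/c$ and
$$J=1+\Big\lfloor\frac{\log\rho}{2L}\Big\rfloor,\qquad m_j=\Big\lfloor\frac{m\varepsilon^{j-1}}2\Big\rfloor,\qquad\tau_j=\frac2{Jm\varepsilon^{j-1}}\qquad(j\in[J]).$$
Let $\mu=m_J$. Since $\varepsilon^{J-1}\ge\rho^{-1/2}$, we have
$$\sum_jm_j\le m,\qquad\mu\ge\frac{\sqrt{mc}}4,\qquad\frac1{2J}\le m_j\tau_j\le\frac1J,\qquad\log\frac\rho\varepsilon\le3JL.\tag{13}$$
Choose disjoint blocks $B_j\subseteq[m]$ with $|B_j|=m_j$. For $i\in B_j$, let $\boldsymbol k_i=\tau_j\boldsymbol\xi_i$, where the $\boldsymbol\xi_i$ are uniform on $[0,1]^c$ and independent of each other and of $U$. The other columns are zero. By (13), $K\in\mathcal K$.

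Say that a decoder $A$ *hits* $i\in B_j$ if $\operatorname{err}_A(\boldsymbol u_i,\boldsymbol k_i)\le24c\varepsilon\tau_j$. A block in which fewer than half of the columns are hit contributes more than $12c\varepsilon m_j\tau_j\ge6c\varepsilon/J$ to the sum in (3). Lemma 1 therefore gives the following.

> $(\star)$ If $U$ $\varepsilon$-supports $K$, then the decoder of some label hits at least half of $B_j$ for more than $J/2$ indices $j$.

**The number of labels.** We have
$$n=O(\alpha\mu),\qquad n\log\frac m\mu=O(\alpha\mu),\qquad n^2=O(\alpha^2cL\mu).\tag{14}$$
If $J=1$, these follow from $\mu\ge m/4$, $n\le\alpha m$ and $n\le3\alpha cL$. If $J\ge2$, then $2L\le\log\rho$, and they follow from $n\le2\alpha c\log\rho$, $\mu\ge c\sqrt\rho/4$ and $\log^2\rho\le3\sqrt\rho$.

Using $\log y\le\sqrt y$, we deduce
$$n\log\frac{9m}{n\varepsilon}\le nL+n\log\frac m\mu+3\sqrt{n\mu}=O(\sqrt\alpha\,L\mu).$$
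For small enough $\alpha$, there are thus at most $e^{cL\mu/64}$ labels, and $2n\le\mu/4$.

**One label.** Fix a label and condition on $U_I$. This fixes its decoder $A$. By Lemma 2 and (13), at most $2400\alpha J\le J/2$ indices $j$ satisfy (4).

Consider any other $j\in[J]$. If half of $B_j$ is hit, then at least $m_j/4$ columns of $B_j\setminus I$ are hit. These columns are hit independently, each with probability at most $\varepsilon^{c/4}$. So this event has probability at most
$$2^{m_j}\varepsilon^{cm_j/16}\le e^{-cL\mu/32}.$$

By $(\star)$ and a union bound over labels and indices,
$$\mathbb P_{U,K}(U\ \varepsilon\text{-supports }K)\le Je^{-cL\mu/64}\le(1+\log m)\,e^{-7\sqrt m/16}\le e^{-\sqrt m/4}.$$
By averaging, some fixed $K$ satisfies the same bound.

**Larger errors.** The remaining range follows from an amplification step.

**Lemma 3** (Amplification). *Suppose that a random matrix $U$ $\frac14$-supports each $K\in\mathcal K$ with probability at least $p$. Then a stack of $324$ independent copies of $U$ $\varepsilon_0$-supports each $K\in\mathcal K$ with probability at least $p^{324}$.*

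*Proof.* We keep a residual matrix, initially $K$. In each round, split it into its positive and negative parts and normalize the nonzero rows of each part. This gives two members of $\mathcal K$. Given the past, two fresh copies of $U$ $\frac14$-support them with probability at least $p^2$.

In that case, (6) approximates every row of each part, up to half of its norm, by a linear combination of pruned rows. (The choices can be made semialgebraically, hence measurably.) Subtracting the resulting approximation at least halves the norm of every row of the residual. After 162 rounds these norms are at most $2^{-162}\le\varepsilon_0$, so a linear $\psi$ has error at most $\varepsilon_0$. □

Let $\alpha_0$ be the constant obtained for $\varepsilon\le\varepsilon_0$, and take $\alpha=\min\{\alpha_0/324,\,1/2000\}$. Suppose that the theorem fails for some $\varepsilon\in(\varepsilon_0,1/4]$. By Lemma 3, a matrix with $324n$ rows then $\varepsilon_0$-supports each $K\in\mathcal K$ with probability at least $e^{-324\alpha\sqrt m}>e^{-\sqrt m/4}$. Since $324n\le\alpha_0\min\{m,\,c\log\frac m{c\varepsilon_0}\}$, this contradicts the case already proved. □

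## A LAYERS AND NETWORKS (PROOFS OF COROLLARIES 1 AND 2)

We start with two observations. First, if an i.i.d. admissible $U$ $\frac14$-supports all of $\mathcal K$ with probability at least $1/2$, then
$$n=\Omega\Big(c\log\frac{4m}c\Big).\tag{15}$$
For large $m$ this follows from Theorem 1, because $c\log(4m/c)\le2m$. For bounded $m$ it follows from $n\ge1$.

Second, $\sup_{\boldsymbol x\in[0,1]^m}|\boldsymbol v^\top\boldsymbol x|\ge\|\boldsymbol v\|_1/2$. So two filters that are approximated within $\eta$ by the same function are at $\ell_1$ distance at most $4\eta$. This lets us count masks as in Pensia et al. (2020).

The upper bounds use the following result.

**Proposition 1** (da Cunha et al., 2022, Lemma 1). *There is an absolute constant $C$ with the following property. Let $c_1=1$, $0<\eta\le1/4$ and $n\ge C\log(m/\eta)$, and let $\mathbf U,\mathbf V$ have i.i.d. $\mathrm{Unif}([-1,1])$ entries. With probability at least $1-\eta$, every $\mathbf K$ with $\|\mathbf K\|_1\le1$ is approximated within $\eta$ by $\mathbf V*\sigma((\mathbf U\odot\mathbf S)*\mathbf X)$ for some mask $\mathbf S$.*

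*Proof (of Corollary 1).* **Lower bounds.** Suppose that, with probability at least $1/2$, the first $c$ outputs of (2), multiplied by a fixed scalar, can approximate within $\eta\le1/4$ any $c$ filters of norm at most 1. These outputs realize at most $2^{n(m+c)}\le4^{nm}$ functions. Each function serves at most a fraction $(4\eta)^{cm}$ of the targets, by volume. Hence $n\log4\ge c\log\frac1{4\eta}$. Combining this with (15) gives
$$n=\Omega\Big(c\log\frac m{c\eta}\Big).$$

For (a), take $c=c_1$ and $\eta=\varepsilon$.

For (b), take $c=\min\{c_1,\lfloor1/(4\varepsilon)\rfloor\}$, so that $r/8\le c\le r$. Dividing $c$ filters of norm at most 1 by $c$ gives a kernel of total norm at most 1. We may therefore take $\eta=c\varepsilon$. Since $c\le m^{1-\gamma}$,
$$\log\frac m{c\eta}\ge\gamma\log m+\log\frac1{c\varepsilon}\ge\frac\gamma2\log\frac m\varepsilon.$$

**Upper bounds.** Form $c_1$ groups of hidden channels in case (a), and $\lfloor r\rfloor$ groups in case (b). Give each group $\lceil C\log(mc_1^2/\varepsilon)\rceil=O(\log\frac m\varepsilon)$ channels. Apply Proposition 1 with $\eta=\varepsilon/c_1^2$ to every pair of a group and an output channel. With probability at least $1-\varepsilon$, all the applications succeed.

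Given a target, assign a separate group to each filter of norm greater than $\varepsilon$. In case (b) there are at most $\lfloor r\rfloor$ such filters. Let $\mathbf T$ connect each of them to its own group only, and prune the other outputs to zero. □

*Proof (of Corollary 2).* Let all target kernels be $1\times1$, with $c_0=m=k-\ell+1\ge k/2$ input channels and one channel in every later layer. This architecture has $k$ parameters. Take the first kernel in $\mathcal K$ and all later kernels equal to 1. The target then computes $\mathbf K*\mathbf X$.

Let $g$ have $N$ parameters and $n$ first-layer filters, so that $N\ge nm$. We use inputs supported on pixel $(D,D)$ and obtain three bounds.

1. By Section 3.1 and (15), $N=\Omega(m\log(4m))$.
2. The set $\mathcal K$ occupies a fraction $2^{-m}$ of the unit $\ell_1$ ball, and $g$ has at most $2^N$ prunings. Hence $2^N\ge(8\varepsilon)^{-m}$.
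3. With probability $2^{-n}$, all $n$ weights of the first layer's $(1,1)$ slice that read the first input channel are negative. Every pruning then has output at most 0 on the input $\boldsymbol e_1$, while the target $K=\boldsymbol e_1^\top$ has output 1. Hence $\delta\ge2^{-n}$, and $N\ge m\log_2(1/\delta)$.

Since $\ell\le k\le2m$, these bounds together give the claim. □

## B ARBITRARY WEIGHTS (PROOF OF THEOREM 2)

Here $c=1$ and $\log(m/\varepsilon)=L\Lambda$.

### B.1 Lower Bound

On the patch $\boldsymbol e_1$, the pruned networks take at most $2^n$ values. These must form an $\varepsilon$-net of $[-1,1]$, so $n\ge\log_2(1/\varepsilon)$. This settles the case of bounded $\Lambda$.

Now let $\Lambda$ be large, so that $m$ is large and $m\ge1/\varepsilon$. Suppose that a fixed $U$ $\varepsilon$-supports all of $\mathcal K$. We may assume $\varepsilon\le\varepsilon_0$. Otherwise we apply Lemma 3 with $p=1$, which changes $n$, $L$ and $\Lambda$ only by constant factors.

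Take $J$, $m_j$ and $\tau_j$ as in Section 3.4, so that $\Lambda/3\le J\le\Lambda$. It suffices to rule out
$$n\le\frac{JL}{400\log(J+1)}.\tag{16}$$

Fix a label. Its decoder $A$ is now deterministic. For $\xi$ uniform on $[0,1]$, let
$$p_{i,j}=\mathbb P\big(\operatorname{err}_A(\boldsymbol u_i,\tau_j\xi)\le24\varepsilon\tau_j\big).$$
Fix $i$, and let $\mathcal J=\{j\in[J]:p_{i,j}>\sqrt\varepsilon\}$. For $j\in\mathcal J$, choose a maximal $5\varepsilon\tau_j$-separated set $\mathcal S_j$ of sums $A(\boldsymbol u_i\odot\boldsymbol s)$ lying in $[-\tau_j/2,\,3\tau_j/2]$. Every value $\tau_j\xi$ counted by $p_{i,j}$ is within $29\varepsilon\tau_j$ of $\mathcal S_j$. Therefore
$$|\mathcal S_j|\ge\frac{\sqrt\varepsilon}{58\varepsilon}\ge\varepsilon^{-1/4}.$$

The sums $\sum_{j\in\mathcal J}y_j$ with $y_j\in\mathcal S_j$ are all distinct. Indeed, at the largest index $j$ where two choices differ, they differ by at least $5\varepsilon\tau_j$. The smaller indices contribute a difference of at most $2\sum_{j'<j}\tau_{j'}\le4\varepsilon\tau_j$.

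Each of these sums equals $A(\boldsymbol u_i\odot\boldsymbol z)$ for some $\boldsymbol z\in\{0,\dots,J\}^n$. Hence $e^{L|\mathcal J|/4}\le(J+1)^n$, and (16) gives $|\mathcal J|\le J/100$. It follows that $\sum_jp_{i,j}\le J/50$ for every $i$. So at most $J/2$ indices $j$ have an average $\bar p_j=\frac1m\sum_ip_{i,j}$ greater than $1/25$.

Draw $K$ as in Section 3.4, now also choosing the disjoint blocks $B_j$ uniformly at random. By Maclaurin's inequality, the mean of $\prod_{i\in B}p_{i,j}$ over all sets $B$ of a given size is at most $\bar p_j^{\,|B|}$. If $\bar p_j\le1/25$, the probability that at least half of $B_j$ is hit is therefore at most
$$2^{m_j}25^{-m_j/2}\le(2/5)^{\sqrt m/4}.$$

Under (16) we have $n=O(\log m)$, so $2n\le m$ and there are $e^{O(\log^2m)}$ labels. By $(\star)$, the probability that $U$ $\varepsilon$-supports $K$ is at most $Je^{O(\log^2m)}(2/5)^{\sqrt m/4}$. This is less than 1 for large $m$, a contradiction. □

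### B.2 Upper Bound

Let every entry of $\mathbf U$ equal 1. The ReLU then acts as the identity, and each entry of the realized kernel is a freely chosen subset sum of the entries of $\mathbf V$. It suffices to approximate every $z\in[-1,1]$ by such a sum within $\frac\varepsilon2(|z|+\frac1m)$. The total $\ell_1$ error, which bounds the output error, is then at most $\varepsilon$.

**The weights.** Let $\nu\ge4$ be the least even integer with $2^\nu\ge\sqrt\Lambda$, and set
$$N=2^\nu,\qquad H=2^{\nu/2},\qquad p=1+\Big\lceil\frac{2L}{\log H}+\frac{4L\Lambda}{N\log H}\Big\rceil.$$
Choose distinct sets $P_0,\dots,P_{N/2-1}\subseteq[\nu]$ of size at least $\nu/2$, listed by non-increasing size. For $\boldsymbol\omega\in\{\pm1\}^\nu$, let $\chi_i(\boldsymbol\omega)=\prod_{t\in P_i}\omega_t$. For $0\le b<p$, define
$$v_{b,\boldsymbol\omega}=\frac1N\sum_{i=0}^{N/2-1}H^{-(pi+b)}\chi_i(\boldsymbol\omega).$$
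The entries of $\mathbf V$ are the numbers $\pm v_{b,\boldsymbol\omega}$, and we refer to $b$ as their *group*. We have $N\le16\sqrt\Lambda$ and $\log H=\Omega(\log(1+\Lambda))$. So the number of entries is
$$2pN=O\Big(N+\frac{LN+L\Lambda}{\log H}\Big)=O\Big(\frac{L\Lambda}{\log(1+\Lambda)}\Big).$$

**One digit.** Consider a level $q=pi+b$ with $0\le i<N/2$ and $0\le b<p$. We claim that any $y$ with $|y|\le H^{-q}$ is within $H^{-q-1}$ of a subset sum from group $b$.

Since $2^{|P_i|}\ge H$, there is a set $\mathcal B\subseteq\{\pm1\}^\nu$, defined by the coordinates in $P_i$ alone, whose density $\beta$ is within $1/(2H)$ of $|y|H^q$. The number
$$\sum_{\boldsymbol\omega\in\mathcal B}\chi_i(\boldsymbol\omega)\,v_{b,\boldsymbol\omega}=\sum_{i'}H^{-(pi'+b)}\,\mathbb E_{\boldsymbol\omega}\big[\chi_i\chi_{i'}\mathbf 1_{\mathcal B}\big]$$
and its negative are both subset sums from group $b$. The term $i'=i$ equals $\beta H^{-q}$. Any other term vanishes unless $P_{i'}\subsetneq P_i$, which forces $i'>i$. Since $p\ge2$ and $H\ge4$, these terms total at most $H^{-q}/(H^2-1)\le H^{-q-1}/2$ in absolute value. This proves the claim.

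**All digits.** For $z=0$ we use the empty sum. Otherwise, let $q\ge0$ be the largest integer with $|z|\le H^{-q}$. Apply the claim to the successive residuals at levels $q,q+1,\dots,q+p-1$, omitting any level that is at least $pN/2$. These levels use different groups, so the result is a single subset sum. Its error is at most
$$\max\{H^{-q-p},\,H^{-pN/2}\}\le\max\{H^{1-p}|z|,\,H^{-pN/2}\}.$$
By the choice of $p$, we have $H^{1-p}\le\varepsilon^2\le\varepsilon/2$ and $H^{-pN/2}\le(\varepsilon/m)^2\le\varepsilon/(2m)$. This is the required accuracy. □
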